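# How Should a Scheduler Use the Age? Minimax Age of Information Regret with Side Information and Deep Fades

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a multi-source multi-channel network whose scheduler learns a linear channel model from side information. Earlier analyses of its Age of Information (AoI) regret keep every success probability above a positive constant. We assume only that the age under the optimal policy has a bounded $q$-th moment. For sparse models with many features and every $q>1$, we determine the minimax AoI regret, up to logarithms, of age-independent policies, of policies that consult the current age, and of all policies. At $q=3$ the three rates are $T^{2/3}$, $T^{4/7}$ and $T^{1/2}$. The second is attained by exploring more when the age is high, which reverses the usual rule. The third is attained by weighting past decisions with the ages that followed them. In fixed dimension the three rates coincide.

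**Index Terms**—Age of Information, contextual bandit, minimax regret, fading

## I. Introduction

Monitoring and control systems depend on recent status updates, and the Age of Information (AoI) measures how recent they are [1]. When channel statistics are unknown, the scheduler must learn them while it transmits. This problem is treated as a multi-armed bandit in [2]–[4], with performance measured by the AoI regret.

Chen, Wang, Wang and Song [5] add side information from pilots and use a linear contextual bandit. They relate the AoI regret to the number of sub-optimal channel selections. Like [2], [4], they also propose age-dependent policies that stop exploring when the age is high, and they support these by simulation. For drifting channels, [6] shows that AoI regret and ordinary bandit regret agree up to a logarithmic factor.

However, both [5] and [6] bound all success probabilities away from zero. This excludes deep fades, and it already fails in the non-linear experiment of [5]. It also gives all lost packets roughly the same cost, so these results cannot tell how a learner should use the age. In a fade, a lost packet costs about the current age times the wait for the next delivery. The scheduler sees the first factor before it acts, but the second only afterwards.

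We therefore ask how much it is worth to consult the age, and whether consulting it is enough. To our knowledge this has not been studied for learning with side information. We answer with matching upper and lower bounds. The answer depends on the number of features, which is large if many candidate features are listed, as [5] suggests. Our algorithms build on inverse gap weighting [7], [8], its scale-sensitive form [9], and optimistic posteriors [10], [11]. Those works bound an unweighted regret, whereas our weights are unbounded, revealed late, and affected by the learner's own failures.

## II. Problem Formulation

### A. System Model

We use the network of [5], with $M\ge1$ sources, $N\ge2$ channels and slots $t=1,\dots,T$, where $T\ge3$. Every source has a fresh packet in every slot, and one source-channel pair is scheduled per slot.

At the start of slot $t$ the scheduler sees feature vectors $\mathbf b_1(t),\dots,\mathbf b_N(t)\in[0,1]^d$. Their sequence is arbitrary but fixed in advance. The scheduler selects a channel $n(t)$ and observes the result $r(t)\in\{0,1\}$. Given the past, channel $n$ succeeds with probability
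$$\mu_n(t)=\boldsymbol\theta^\top\mathbf b_n(t)\in[0,1].$$
The unknown $\boldsymbol\theta\in[-1,1]^d$ has at most $s$ nonzero entries, where $2\le s\le d$. Let $\mu^\star(t)=\max_n\mu_n(t)$.

### B. Age of Information

The age of source $m$ starts at $x_m(1)=m$. It becomes $1$ after a delivery from that source and otherwise grows by one. Let $x(t)=\max_mx_m(t)$.

Let $S[u,v]$ count the successes in slots $u,\dots,v$, with all slots $t\le0$ counted as successes. Each success refreshes one source, so
$$\sum_m x_m(v)\ge\sum_{u\le v}\big(M-S[u,v-1]\big)^+. \tag{1}$$
Equality holds if the oldest source is always served. This source policy is thus optimal for every sequence of results (see also [6]), and we use it throughout. The optimal policy $\pi^\star$ also selects a best channel in every slot. Its quantities carry a star.

### C. Optimization Problem

The AoI regret of a channel policy is
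$$R(T)=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\big(x_m(t)-x_m^\star(t)\big).$$
Fix $q>1$ and $B>M^q$. An instance is *admissible* if
$$\sum_{t=1}^T\mathbb E\big[x^\star(t)^q\big]\le BT. \tag{2}$$
A positive lower bound on the success probabilities implies (2) for every $q$, with a suitable $B$. Condition (2) also allows dead channels and polynomially long outages.

Call a slot *blank* if all its feature vectors are zero. Such a slot says nothing about $\boldsymbol\theta$. The *record* is the ordered list, over past non-blank slots, of the side information, the selected feature vector and the result. It holds no time stamps or channel indices.

**Definition 1.** A policy is *age-independent* (class $\Pi_I$) if the distribution of $n(t)$ is determined by the record and the current side information. It is *age-dependent* (class $\Pi_D$) if this distribution may also depend on the current ages. The class of all causal policies is $\Pi_A$. Every policy may use $M,N,d,s,q$ and $T$.

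*Remark 1.* The regression statistics of LinUCB and LinTS are functions of the record. Hence Algorithms 1 and 2 of [5] belong to $\Pi_I$ and $\Pi_D$, respectively.

Let $\mathcal R_I,\mathcal R_D,\mathcal R_A$ be the minimax values of $R(T)$ for the three classes over admissible instances.

## III. Problem Resolution

### A. AoI Regret Bound

Define
$$\rho_I=\max\Big\{\frac4{q+3},\frac{q+1}{2q}\Big\},\quad
\rho_D=\max\Big\{\frac2{q+1},\frac{q+1}{2q+1}\Big\},\quad
\rho_A=\max\Big\{\frac2{q+1},\frac12\Big\}.$$
Let $\Lambda=s\ln(dT)$. Positive constants $c,C$ depend only on $M,N,q,B$.

**Theorem 1.** For all sufficiently large $T$, all $d\ge T$ and each $\bullet\in\{I,D,A\}$,
$$c\,T^{\rho_\bullet}\le\mathcal R_\bullet\le C\Lambda^C\,T^{\rho_\bullet}.$$
The upper bounds hold for every $d$.

*Proof.* See Appendices B–D. The idea of the lower bounds is as follows. A good policy must leave some features untested, and one of them may mark a better channel. Outages placed around the slots with that feature make the omission expensive. An age-independent policy notices none of these outages. An age-dependent policy notices those before a decision, but forgets those after it. ∎

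**Theorem 2.** For every $d$, some age-independent policy has $R(T)\le C(d\Lambda)^CT^{\rho_A}$ on all admissible instances. For fixed $d\ge3$, all three minimax regrets are $T^{\rho_A}$ up to logarithmic factors.

*Proof.* See Appendix E. ∎

### B. Age-Independent Policy

Our algorithms use a finite set $\mathcal F$ of *candidates*. A candidate $f$ maps $\mathbf b$ to $\boldsymbol\theta_f^\top\mathbf b$ clipped to $[0,1]$. Here $\boldsymbol\theta_f\in[-1,1]^d$ ranges over the $s$-sparse vectors whose entries are multiples of $1/(sT^3)$. Thus $\ln|\mathcal F|\le C\Lambda$, and enumerating $\mathcal F$ takes polynomial time for fixed $s$. Write $f_n(t)=f(\mathbf b_n(t))$ and $f^\star(t)=\max_nf_n(t)$. Ties go to the smallest index. Whenever a rule is undefined, the channel is selected uniformly.

**Algorithm 1: Gap weighting with exploration rate $\varepsilon(t)\in(0,1]$.** In each slot:

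1. Compute the posterior on $\mathcal F$ from the uniform prior and the record.
2. Let $y_n$ be the posterior mean of $f_n(t)$. Let $\hat n$ maximize $y_n$, and put $y^\star=y_{\hat n}$.
3. Select each $n\ne\hat n$ with probability
$$p_n=\frac1N\cdot\frac{\varepsilon(t)y^\star}{\varepsilon(t)y^\star+y^\star-y_n}, \tag{3}$$
and select $\hat n$ otherwise.

Rule (3) is the reward form of the rule in [9]. What is new is the choice of rate. Let $z(t)$ be one plus the number of consecutive failures at the end of the record. The exponent $\rho_I$ is attained by
$$\varepsilon(t)=\min\{1,\;T^{\rho_I-1}z(t)^{q-1}\}. \tag{4}$$

### C. Age-Dependent Policy

The exponent $\rho_D$ is attained by Algorithm 1 with
$$\varepsilon(t)=\min\{1,\;T^{\rho_D-1}x(t)^{q-1}\}. \tag{5}$$
This rate increases with the age. A feature may occur only when the age is high, and then it cannot be learned in cheaper slots.

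*Remark 2.* Algorithm 2 of [5] instead switches to the greedy ridge-regression choice above an age threshold. For $d\ge T$, this switch has worst-case regret $\Omega(T^{\rho_I})$, whichever age-independent policy it is added to (Appendix B). This does not conflict with the gains simulated in [5], which use few features and identically distributed side information.

### D. Age-Weighted Policy

To reach $\rho_A$ we store the ages in the learning state. Cut the horizon after each of the learner's successes into *cycles* $C_1,C_2,\dots$, and let $L_i=|C_i|$. The *window* $\mathcal W_i$ is the union of the cycles $C_j$ with $|j-i|\le M$. Let $W_i=|\mathcal W_i|$.

If $q>3$, Jensen's inequality gives (2) with exponent $3$ and constant $B^{3/q}$. So we may take $q\le3$ here. Set
$$X=\lceil T^{1/(q+1)}\rceil,\qquad \Gamma=1+(q+4)\ln T,\qquad \eta^{-1}=2400N(2M+1)^4\Gamma^2.$$

**Algorithm 2: Age-weighted sampling.** Let $P_1,\dots,P_{M+1}$ be uniform on $\mathcal F$. For each cycle $C_i$:

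1. Call $f$ *active* in slot $t$ if $t$ is among the first $X$ slots of $C_i$ and the sum of $f^\star(u)$ over earlier slots of $C_i$ is at most $\Gamma+1$.
2. Let $a_n(t)$ be the sum of $P_i(f)f^\star(t)$ over the active $f$ whose best channel is $n$. Select $n$ with probability $p_n(t)\propto a_n(t)$, or uniformly if all $a_n(t)$ vanish.
3. Let $\mathrm{Lik}_i(f)$ be the likelihood of the results in $C_i$, and put
$$D_i(f)=\min\Big\{1,\sum_{t\in C_i:\,f\text{ active}}\Big(f^\star(t)-\sum_np_n(t)f_n(t)\Big)\Big\}.$$
4. When $C_{i+M}$ or the horizon ends, put $\omega_i=\min\{1,W_i^2/X^2\}$ and
$$P_{i+M+1}(f)\propto P_i(f)\sqrt{\mathrm{Lik}_i(f)}\,\big(1+\eta\,\omega_iD_i(f)\big).$$

The last factor promotes candidates whose advice was ignored at a time that proved expensive. It adapts the optimistic bonus of [10], [11]. Interleaving $M+1$ copies to absorb the delay follows [12].

## IV. Comparison of the Rates

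| $q$ | $\rho_I$ | $\rho_D$ | $\rho_A$ |
|---|---|---|---|
| $2$ | $4/5$ | $2/3$ | $2/3$ |
| $3$ | $2/3$ | $4/7$ | $1/2$ |
| $5$ | $3/5$ | $6/11$ | $1/2$ |
| $\to\infty$ | $1/2$ | $1/2$ | $1/2$ |

With many features, consulting the current age improves the exponent for every finite $q>1$. It is enough to reach the optimal exponent exactly when $q\le1+\sqrt2$. Regret of order $\sqrt T$, up to logarithms, is possible exactly when $q\ge3$. At $q=1$, the first construction in Appendix B gives linear regret, so a bounded optimal average age does not ensure learnability.

## V. Conclusion

We have found the minimax AoI regret exponents for learning from side information under deep fades. In fixed dimension, the age is not needed to reach the optimal exponent. With many features it must be consulted, and for $q>1+\sqrt2$ it must also be remembered. Random arrivals, several pairs per slot, unknown $q$, and the sharp dependence on $M,N,s$ are not treated here.

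## Appendix A: Preliminaries

We write $a\lesssim b$ for $a\le C\Lambda^Cb$. For a sequence $a(t)$, we write $a(I)=\sum_{t\in I}a(t)$. Let $p_n(t)$ be the selection probabilities given the past, and put
$$\nu(t)=\sum_np_n(t)\mu_n(t),\qquad\Delta(t)=\mu^\star(t)-\nu(t).$$
Cycles, windows and $\Gamma$ are defined as in Section III-D, for any policy and any $q>1$.

**Coupled channels.** As in [2], [3], [5], take independent uniform variables $U(t)$, and let channel $n$ succeed when $U(t)<\mu_n(t)$. Then $r(t)\le r^\star(t)$. By equality in (1), the regret is the expected sum over pairs $(u,v)$ of the nonnegative terms
$$(M-S[u,v-1])^+-(M-S^\star[u,v-1])^+. \tag{6}$$

**Discretization.** Rounding $\boldsymbol\theta$ upward gives $f^\circ\in\mathcal F$ with $0\le f^\circ_n(t)-\mu_n(t)\le T^{-3}$. Replacing $\mu$ by $f^\circ$ preserves (2). It changes the coupled runs with probability at most $2T^{-2}$, and so changes the regret by $O(1)$. In all upper bounds we therefore assume $\mu_n(t)=f_n^\circ(t)$.

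Define the optimal policy's wait
$$H_t=\#\{v\in(t,T]:S^\star[t+1,v-1]<M\}.$$
It is independent of everything up to and including slot $t$.

**Lemma 1.** For every policy and admissible instance,
$$R(T)\le\mathbb E\sum_t\Delta(t)x(t)H_t, \tag{7}$$
$$\mathbb E\sum_t\mu^\star(t)H_t^{q+1}\lesssim T, \tag{8}$$
$$R(T)\lesssim\mathbb E\sum_iW_i^2\min\{1,\Delta(C_i)\}. \tag{9}$$

*Proof.* Insert the missed successes in reverse time order, as in [6]. An insertion at $t$ lowers the total age by the number of pairs $u\le t<v\le T$ with $S[u,t-1]+S^\star[t+1,v-1]<M$. There are at most $x(t)H_t$ such pairs. The pathwise regret is thus at most
$$\sum_t(r^\star(t)-r(t))\,x(t)H_t, \tag{10}$$
and taking expectations gives (7).

Consider the intervals $(t,t+H_t]$ with $r^\star(t)=1$. If $v$ lies in one, then $t$ is among the last $M$ successes of $\pi^\star$ before $v$. Hence $x^\star(v)\ge v-t$, and each $v$ is covered at most $M$ times. Therefore
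$$\sum_tr^\star(t)H_t^{q+1}\le(q+1)M\sum_vx^\star(v)^q,$$
which gives (8).

For $t\in C_i$ we have $x(t)\le W_i+M$ and $(t,t+H_t]\subseteq\mathcal W_i$. Call $t$ *late* if $\Delta(C_i\cap[1,t])>1$. This is decided before the channel is drawn in slot $t$. In slots that are not late, we may thus replace $r^\star-r$ by $\Delta$ in the expectation of (10). These slots contribute at most $CW_i^2\min\{1,\Delta(C_i)\}$ per cycle. Late slots occur only if $\Delta(C_i)>1$. By the covering property they contribute at most $(W_i+M)MW_i$. This proves (9). ∎

**Lemma 2.**

(a) For any disjoint intervals $I_j\subseteq[1,T]$,
$$\sum_j\frac{|I_j|^{q+1}}{(1+\mu^\star(I_j))^q}\lesssim T.$$
The same bound holds pathwise for the windows $\mathcal W_i$.

(b) The expected number of cycles with $\nu(C_i)>\Gamma$ is at most $T^{-q-3}$.

*Proof.* (a) Cut $I_j$ into pieces, closing each piece once its $\mu^\star$-mass exceeds $1/2$. There are at most $1+2\mu^\star(I_j)$ pieces. With probability at least $1/2$, policy $\pi^\star$ has no success in a given piece before its last slot. A piece of length $\ell$ therefore contributes at least $\ell^{q+1}/(2q+2)$ to (2). Convexity gives the claim. The windows split into $2M+1$ disjoint families.

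(b) Within a cycle, the running product of $(1-r(t))e^{\nu(t)}$ is a nonnegative supermartingale starting at $1$. If $\nu(C_i)>\Gamma$, it exceeds $e^{\Gamma-1}=T^{q+4}$ before the last slot. Apply the maximal inequality and sum over at most $T$ cycles. ∎

The random sums bounded below are all $O(T^{q+2})$. In pathwise estimates we may therefore assume
$$\nu(C_i)\le\Gamma\quad\text{for all }i, \tag{11}$$
at a cost of $O(1)$ in expectation.

## Appendix B: Proof of the Lower Bounds in Theorem 1

Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the unit vectors. We always take $\theta_0=1$. In a *clear* slot every channel has feature $\mathbf e_0$, so success is certain. In a *test* slot channels 1 and 2 have specified features, and any others copy channel 1. Selecting channel 2 in a test is a *probe*.

Each instance consists of $M$ clear slots, then a list of frames, then clear slots up to $T$. Every frame ends with $M$ clear slots. Outside frames $x^\star=M$, and a frame of length $F$ contributes at most $2^qF^{q+1}$ to (2). Since $B>M^q$, the instance is admissible if the frames contribute at most a sufficiently small multiple of $T$. This holds below when $c$ is small.

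An *$(\ell,h)$-frame* has $\ell-1$ blanks, one test $t$, then $h-1$ blanks and $M$ clear slots. It contains $\ell h$ intervals whose only non-blank slot is $t$. By (6),
$$R(T)\ge\sum_{\text{frames}}\ell h\,\mathbb E\Delta(t). \tag{12}$$

**1) All policies.** Use one frame with $\ell=h=\lfloor cT^{1/(q+1)}\rfloor$ and test features $\mathbf e_1,\mathbf e_2$. Let $\boldsymbol\theta$ be $\mathbf e_0+\mathbf e_1$ or $\mathbf e_0+\mathbf e_2$. For one of these, $\mathbb E\Delta(t)\ge1/2$. Hence $R(T)=\Omega(T^{2/(q+1)})$.

Next use $k=\lfloor cT\rfloor$ frames of type $(1,1)$ with features $\mathbf e_0/2,\mathbf e_1$. Let $\boldsymbol\theta=\mathbf e_0+(\frac12\pm\delta)\mathbf e_1$, where $\delta=1/(8\sqrt k)$. The two runs have Kullback–Leibler divergence at most $22k\delta^2$. By Pinsker's inequality their total variation distance is below $1/2$. The two regrets thus sum to at least $k\delta/2=\Omega(\sqrt T)$. Both constructions need only $d\ge3$.

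**2) Age-dependent policies.** We use a safe and a risky channel, as in apple tasting [13]. The base instance has $\boldsymbol\theta=\mathbf e_0$ and $J=\lfloor cT/k\rfloor$ groups, each of $k$ frames of type $(1,1)$. Group $j$ has test features $\mathbf e_0/2,\mathbf e_j$.

If every group is probed with probability at least $1/2$, then $R(T)\ge J/4$. Otherwise fix a group $j$ that is left unprobed with probability at least $1/2$. Change $\boldsymbol\theta$ to $\mathbf e_0+\mathbf e_j$, and give the frames of group $j$ type $(1,h)$, where
$$h=\lfloor c(T/k)^{1/(q+1)}\rfloor. \tag{13}$$

Decisions in clear and blank slots do not affect the record. Each test directly follows $M$ clear slots, so its ages are determined by the number of earlier successes. Until the first probe in group $j$, the policy's inputs at tests therefore have the same law in both instances. The group is still left unprobed with probability at least $1/2$, and (12) gives $R(T)\ge kh/4$.

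With $k=\lceil T^{q/(2q+1)}\rceil$, both cases give $\Omega(T^{(q+1)/(2q+1)})$.

**3) Age-independent policies.** Such a policy also ignores blanks before a test. In the preceding argument we may thus use type $(h,h)$, which gives $R(T)\ge kh^2/4$ in the second case. With $k=\lceil T^{(q-1)/(2q)}\rceil$, both cases give $\Omega(T^{(q+1)/(2q)})$.

For the other term of $\rho_I$, take
$$k=\lceil T^{(q-1)/(q(q+3))}\rceil,\qquad J=\lfloor cT/k^{q+1}\rfloor,\qquad\boldsymbol\theta=\mathbf e_0.$$
Frame $j\le J$ now has $k$ blanks, $k$ tests with features $\mathbf e_0/(4k),\mathbf e_j$, then $k$ blanks and $M$ clear slots. Let $A_j$ be the event that the policy probes in frame $j$ before any success in that frame.

Given $A_j$, with probability at least $\frac1{4k}\cdot\frac34$, policy $\pi^\star$ succeeds at the first probe and at no later test of the frame. The learner then fails every test of the frame. In that case (6) is positive for the $k^2$ intervals joining the leading and trailing blanks. Hence
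$$R(T)\ge\frac{3k}{16}\sum_j\mathbb P(A_j).$$
If all $\mathbb P(A_j)\ge1/4$, this is $\Omega(T/k^q)=\Omega(T^{4/(q+3)})$.

Otherwise, with probability at least $1/2$, the tests of some fixed frame $j$ contain no probe and no success. Change $\boldsymbol\theta$ to $\mathbf e_0+\mathbf e_j$. Insert $h-1$ blanks on each side of every test in that frame, with $h$ as in (13). For large $T$ we have $h\ge k$. The frame has length $O(kh)$, and $x^\star=O(h)$ in it because $\pi^\star$ succeeds at every test. So the instance is admissible.

The probability of no probe and no success is unchanged. On that event at least $k^2h^2/2$ terms (6) are positive. Hence $R(T)\ge k^2h^2/4=\Omega(T^{4/(q+3)})$. ∎

*Proof of Remark 2.* In part 3 the ridge matrix is diagonal. Before $\mathbf e_j$ is probed, the estimate of $\theta_j$ is zero and that of $\theta_0$ is positive, so the greedy choice is not a probe. Inserting blanks preserves the record and the threshold, and it can only raise the ages. Every path without a probe thus becomes at least as likely, and both arguments apply. ∎

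## Appendix C: Proof of the Upper Bounds for $\Pi_I$ and $\Pi_D$

For Algorithm 1, put $\delta_n=\sqrt{\mu_n}-\sqrt{y_n}$, $g(t)=\sum_np_n\delta_n^2$ and $G=\sum_tg(t)$. The mixture likelihood is at least $1/|\mathcal F|$ times the true likelihood. Also, the divergence of Bernoulli$(\mu_n)$ from Bernoulli$(y_n)$ is at least $\delta_n^2$. Hence
$$\mathbb EG\le\ln|\mathcal F|\lesssim1.$$
The next lemma is a variant of the per-round inequality of [9].

**Lemma 3.** In every slot,
$$\Delta\le6\varepsilon\mu^\star+10Ng/\varepsilon,\qquad \mu^\star\le4N\nu+7Ng/\varepsilon.$$
If $\varepsilon=1$, then also $\mu^\star\le2N\nu$.

*Proof.* If $y^\star=0$, then $\mu^\star=0$, because $f^\circ$ has positive posterior weight. Otherwise $p_{\hat n}\ge1/N$, so the right side of (3) bounds every $p_n$ from below. In particular $p_n\ge\varepsilon/(2N)$, which gives the last claim.

Let $j$ be a best channel, and put $a=\varepsilon y^\star+y^\star-y_j$. Since $\delta_j^2\le g/p_j$,
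$$\mu^\star-y_j\le2\sqrt{y^\star}|\delta_j|+\delta_j^2\le a+y^\star\delta_j^2/a+\delta_j^2\le a+3Ng/\varepsilon.$$
Thus $\mu^\star-y^\star\le\varepsilon y^\star+3Ng/\varepsilon$. We also have
$$\sum_np_n(y^\star-y_n)\le\varepsilon y^\star,\qquad y_n-\mu_n\le2\sqrt{y^\star}|\delta_n|\le\varepsilon y^\star+\delta_n^2/\varepsilon.$$
Together these give $\Delta\le3\varepsilon y^\star+(3N+1)g/\varepsilon$ and $\mu^\star\le2y^\star+3Ng/\varepsilon$. Finish with $y^\star\le2\mu_{\hat n}+2Ng$ and $\mu_{\hat n}\le\min\{\mu^\star,N\nu\}$. ∎

**The age-independent rate (4).** Put $Y=T^{1-\rho_I}$ and $K_i=\mu^\star(C_i)$, and assume (11). Call $C_i$ *heavy* if $K_i>16N\Gamma$.

In a heavy cycle, the slots with $z(t)>K_i/2$ have $\mu^\star$-mass at least $K_i/2$. If $(K_i/2)^{q-1}\ge Y$, then $\varepsilon=1$ on these slots, and Lemma 3 gives the contradiction $K_i/2\le2N\Gamma$. So $\varepsilon\ge(K_i/2)^{q-1}/Y$ on them, and Lemma 3 gives
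$$K_i/2\le4N\Gamma+7NY(2/K_i)^{q-1}g(C_i).$$
Hence $K_i^q\lesssim Yg(C_i)$.

Let $\mathcal H$ index the windows that contain a heavy cycle, and put $k_i=1+\mu^\star(\mathcal W_i)$. Comparing each such window with its heaviest cycle gives $\sum_{\mathcal H}k_i^q\lesssim YG$. Hölder's inequality and Lemma 2(a) yield
$$\sum_{\mathcal H}W_i^2\lesssim T^{\frac2{q+1}}\Big(\sum_{\mathcal H}k_i^{\frac{2q}{q-1}}\Big)^{\frac{q-1}{q+1}}\lesssim T^{\frac2{q+1}}(YG)^{\frac{\max\{q-1,2\}}{q+1}}.$$

The remaining windows have $k_i\lesssim1$, so $\sum_{i\notin\mathcal H}W_i^{q+1}\lesssim T$. For these, Lemma 3 and $1/Y\le\varepsilon\le W_i^{q-1}/Y$ give
$$\min\{1,\Delta(C_i)\}\lesssim W_i^{q-1}/Y+\min\{1,Yg(C_i)\}.$$
By Hölder's inequality, they contribute $\lesssim T/Y+T^{2/(q+1)}(YG)^{(q-1)/(q+1)}$ to (9).

All powers of $G$ are below one, so Jensen's inequality gives
$$R(T)\lesssim T/Y+T^{\frac2{q+1}}Y^{\frac{\max\{q-1,2\}}{q+1}}\lesssim T^{\rho_I}.$$
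The last step uses $2q\rho_I\ge q+1$ and $(q+3)\rho_I\ge4$. ∎

**The age-dependent rate (5).** Here put $X=T^{(1-\rho_D)/(q-1)}$, so that $\varepsilon=\min\{1,(x/X)^{q-1}\}$. Since $\rho_D\ge2/(q+1)$, we have $X^{q+1}\le T$.

We first bound the learner's own ages, assuming (11). Let $C_i'$ be the last $\lceil L_i/2\rceil$ slots of $C_i$. On these slots $x\ge L_i/2$. By Lemma 2(a), the cycles with $\mu^\star(C_i')\le4N\Gamma+1$ satisfy $\sum L_i^{q+1}\lesssim T$.

Any other cycle has $L_i\le2X$, since otherwise $\varepsilon=1$ on $C_i'$ and $\mu^\star(C_i')\le2N\Gamma$. Lemma 3 then gives $1\le7Ng(C_i)(2X/L_i)^{q-1}$, so $L_i^{q+1}\lesssim X^{q+1}g(C_i)$. Altogether, $\sum_iW_i^{q+1}\lesssim T(1+G)$.

Apply Lemma 3 separately for $x<X$ and $x\ge X$, and take expectations:
$$\mathbb E\sum_t\mu^\star x^{q+1}\le4N\,\mathbb E\sum_t\nu x^{q+1}+7NX^{q+1}\,\mathbb EG\lesssim T. \tag{14}$$

Next, combine Lemma 3 with $\Delta\le\mu^\star$, and bound the resulting minimum by a geometric mean:
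$$\Delta\lesssim\mu^\star(x/X)^{q-1}+\mathbb 1\{x<X\}\,(\mu^\star)^{\frac1{q+1}}(g/\varepsilon)^{\frac q{q+1}}.$$
Insert this in (7). By Hölder's inequality, (8) and (14), the first term contributes $\lesssim TX^{1-q}=T^{\rho_D}$.

For $1\le x<X$ we have $x^{1+1/q}/\varepsilon\le\max\{X^{1+1/q},X^{q-1}\}$. By Hölder's inequality and (8), the second term contributes
$$\lesssim T^{\frac1{q+1}}\Big(\mathbb E\sum_{t:\,x<X}\frac{x^{1+1/q}g}{\varepsilon}\Big)^{\frac q{q+1}}\lesssim T^{\frac1{q+1}}\max\Big\{X,\;T^{\frac{q(1-\rho_D)}{q+1}}\Big\}\le T^{\rho_D}.$$
The last step uses $X\le T^{1/(q+1)}$ and $(2q+1)\rho_D\ge q+1$. ∎

## Appendix D: Proof of the Upper Bound for $\Pi_A$

Recall that $q\le3$ and $X=\lceil T^{1/(q+1)}\rceil$. Put
$$g_f(t)=\sum_np_n(t)\Big(\sqrt{f_n(t)}-\sqrt{\mu_n(t)}\Big)^2.$$
In Steps 1 and 2, fix a cycle $C_i$ and write $\langle\cdot\rangle$ for the average over $f\sim P_i$. Let $K_f$ be the sum of $g_f(t)$ over the slots of $C_i$ where $f$ is active. Put $\bar K_f=\min\{1,K_f\}$.

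**Step 1: Claimed regret is bounded by information.** Fix a slot, and let $Q$ be the restriction of $P_i$ to the active candidates. Define
$$\beta=\sum_fQ(f),\qquad a=\sum_fQ(f)f^\star,\qquad \hat\nu=\sum_{f,n}Q(f)p_nf_n,\qquad g=\sum_fQ(f)g_f.$$
Suppose $a>0$, so that $p_n=a_n/a$. If $n$ is the best channel of $f$, then
$$f^\star\le\sqrt{f^\star\mu_n}+\sqrt{f^\star}\,\big|\sqrt{f_n}-\sqrt{\mu_n}\big|.$$
Sum against $Q$ and apply Cauchy–Schwarz:
$$a\le\sqrt{\beta a\nu}+\sum_n\Big(ap_n\sum_fQ(f)\big(\sqrt{f_n}-\sqrt{\mu_n}\big)^2\Big)^{1/2}\le\sqrt a\big(\sqrt{\beta\nu}+\sqrt{Ng}\big).$$
The triangle inequality in $L^2(Q\times p)$ gives $\sqrt{\beta\nu}\le\sqrt{\hat\nu}+\sqrt g$. Since $\hat\nu\le a$, we obtain $a-\hat\nu\le4\sqrt{Nag}$. This also holds when $a=0$.

Each candidate's values $f^\star(t)$ sum to at most $\Gamma+2\le3\Gamma$ while it is active. If $\nu(C_i)\le\Gamma$, then $g_f\le f^\star+\nu$ gives $K_f\le4\Gamma$, and hence $K_f\le4\Gamma\bar K_f$. Summing over the cycle by Cauchy–Schwarz gives the pathwise bound
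$$\langle D_i(f)\rangle\le14\Gamma\sqrt{N\langle\bar K_f\rangle}+\mathbb 1\{\nu(C_i)>\Gamma\}. \tag{15}$$

**Step 2: Information lowers the likelihood.** Condition on the history at the start of $C_i$, which determines $P_i$. Let $Z_f=\sqrt{\mathrm{Lik}_i(f)/\mathrm{Lik}_i(f^\circ)}$. Its factor in slot $t$ has conditional mean at most $1-g_f(t)/2$. Optional stopping gives $\mathbb E[Z_fe^{\bar K_f/2}]\le1$ and $\mathbb EZ_f^2\le1$. Therefore
$$\mathbb E[Z_f\bar K_f]\le2(1-\mathbb EZ_f),\qquad\mathbb E(Z_f-1)^2\le2(1-\mathbb EZ_f).$$
Since $\bar K_f\le2Z_f\bar K_f+(Z_f-1)^2$, we get $\mathbb E\bar K_f\le6(1-\mathbb EZ_f)$. Consequently
$$\xi_i=\Big\langle Z_f-1+\tfrac14(Z_f-1)^2+\tfrac1{12}\bar K_f\Big\rangle$$
has nonpositive conditional mean.

**Step 3: The potential.** The weight $\omega_i$ depends on the future, so we separate it from $\xi_i$ pathwise. We use $\ln u\le u-1$, inequality (15), and
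$$\eta\omega_i(Z_f-1)D_i(f)\le\tfrac14(Z_f-1)^2+\eta^2\omega_i^2,$$
$$14\Gamma\eta\omega_i\sqrt{N\langle\bar K_f\rangle}\le\tfrac1{12}\langle\bar K_f\rangle+588N\Gamma^2\eta^2\omega_i^2.$$
These give
$$\ln\big\langle Z_f(1+\eta\omega_iD_i(f))\big\rangle\le\xi_i+589N\Gamma^2\eta^2\omega_i^2+\mathbb 1\{\nu(C_i)>\Gamma\}. \tag{16}$$

Write $D_i=D_i(f^\circ)$ and $\Phi=\sum_i\omega_iD_i$. The increment $\ln P_{i+M+1}(f^\circ)-\ln P_i(f^\circ)$ equals $\ln(1+\eta\omega_iD_i)$ minus the left side of (16). These increments sum to at most $(M+1)\ln|\mathcal F|$. Using $\ln(1+u)\ge u/2$ on $[0,1]$, Step 2 and Lemma 2(b), we get
$$\frac\eta2\,\mathbb E\Phi\le(M+1)\ln|\mathcal F|+1+589N\Gamma^2\eta^2\,\mathbb E\sum_i\omega_i^2. \tag{17}$$

**Step 4: The weights.** Assume (11). The *head* of $C_i$ is its first $\min\{L_i,X\}$ slots, and the *tail* is the rest. Put $h_i=\min\{1,L_i/X\}$.

Suppose $D_i<1$. The slots where $f^\circ$ is active form an initial segment $A$ of the head, and $\mu^\star(A)=\Delta(A)+\nu(A)<1+\Gamma$. Thus $f^\circ$ would still be active in any next slot of the head, so $A$ is the whole head. Lemma 2(a) gives
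$$\sum_{i:\,D_i<1}h_i^{q+1}\lesssim T/X^{q+1}\le1. \tag{18}$$
If $D_i=1$, then $h_i^4\le\omega_iD_i$. Since $q+1\le4$,
$$\sum_i\omega_i^2\le(2M+1)^4\sum_ih_i^4\le(2M+1)^4\Big(\Phi+\sum_{i:\,D_i<1}h_i^{q+1}\Big).$$
Insert this in (17). By the choice of $\eta$, the coefficient of $\mathbb E\Phi$ on the right is below $\eta/4$. Hence $\mathbb E\Phi\lesssim1$.

**Step 5: The regret.** Selection is uniform on tails, so each tail has $\mu^\star$-mass at most $N\Gamma$. Lemma 2(a) gives
$$\sum_{j:\,L_j>2X}L_j^2\lesssim TX^{1-q}\le X^2.$$
Windows containing a cycle longer than $2X$ therefore contribute $\lesssim X^2$ to (9).

All other windows satisfy $W_i^2\lesssim X^2\omega_i$. Moreover $\min\{1,\Delta(C_i)\}=D_i$, unless $D_i<1$ and $L_i>X$. By (18), the number of such exceptions is $\lesssim1$. Thus
$$R(T)\lesssim X^2(1+\mathbb E\Phi)\lesssim T^{2/(q+1)}.\qquad∎$$

## Appendix E: Proof of Theorem 2

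The lower bound is part 1 of Appendix B. For the upper bound, again take $q\le3$, and let $\lesssim$ also hide powers of $d$.

In each non-blank slot, the policy permanently discards a candidate $f$ if either of the following holds:

- $\boldsymbol\theta_f^\top\mathbf b_n(t)\notin[0,1+T^{-3}]$ for some $n$;
- its likelihood is below $T^{-3}$ times the average likelihood over $\mathcal F$.

It then selects the channel with the largest value $f_n(t)$ among the survivors. This policy is age-independent.

Define $g_f$ as in Appendix D, and let $Z_f(t)$ be the square root of the likelihood ratio of $f$ to $f^\circ$ before slot $t$. Both the average of $Z_f(t)^2$ over $\mathcal F$ and each process $Z_f(t)\exp(\frac12\sum_{u<t}g_f(u))$ are nonnegative supermartingales starting at $1$. With probability at least $1-2T^{-3}$, the first never exceeds $T^3$ and none of the others exceeds $|\mathcal F|T^3$. On this event $f^\circ$ always survives, and every survivor at $t$ satisfies
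$$\sum_{u<t}g_f(u)\le3\ln(|\mathcal F|T^3)\lesssim1.$$
The complement contributes $O(1)$ to (9).

Let $\mathbf b_t$ be the selected feature vector, and let $w_t$ be the maximum of $|f(\mathbf b_t)-\nu(t)|$ over the survivors. Optimism gives $\Delta(t)\le w_t$. In the spirit of [14], we enlarge the variance by this uncertainty:
$$\sigma_t^2=\nu(t)+w_t+1/T,\qquad V_t=I+\sum_{u<t}\mathbf b_u\mathbf b_u^\top/\sigma_u^2.$$
A survivor at $t$ also survived at each $u<t$, so $(f(\mathbf b_u)-\nu(u))^2\le4\sigma_u^2g_f(u)$. Clipping changes its values, and those of $f^\circ$, by at most $T^{-3}$. Hence $\|\boldsymbol\theta_f-\boldsymbol\theta_{f^\circ}\|_{V_t}\lesssim1$. Since also $w_t^2\le\sigma_t^2$,
$$w_t^2/\sigma_t^2\lesssim\min\big\{1,\|\mathbf b_t/\sigma_t\|^2_{V_t^{-1}}\big\}+T^{-5}.$$
By the elliptical potential lemma [15, Lemma 11], these minima sum to at most $2\ln\det V_{T+1}\le2d\ln(1+T^2)$.

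Put $\psi(t)=\Delta(t)^2/(\mu^\star(t)+1/T)$. The map $w\mapsto w^2/(\nu+w+1/T)$ is increasing, so $\psi(t)\le w_t^2/\sigma_t^2$ and $\sum_t\psi(t)\lesssim1$. Under (11), Cauchy–Schwarz gives
$$\Delta(C_i)^2\le\psi(C_i)\big(\Delta(C_i)+\Gamma+1\big).$$
Therefore $\mu^\star(\mathcal W_i)\lesssim1$ for every $i$, and $\sum_i\Delta(C_i)^2\lesssim1$. By Lemma 2(a) and $q+1\le4$,
$$\sum_iW_i^2\Delta(C_i)\lesssim\Big(\sum_iW_i^4\Big)^{1/2}\le\Big(\sum_iW_i^{q+1}\Big)^{2/(q+1)}\lesssim T^{2/(q+1)}.$$
Inequality (9) completes the proof. ∎
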